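\documentclass[a4paper]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vp}{\varphi}
\newcommand{\wt}[1]{\widetilde{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}

\title{A quadratic loss in the uniform convexity of the squared distance\\ beyond Busemann spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Sipo\c s proved that the squared distance of a uniformly convex hyperbolic space is uniformly convex on bounded sets, and noted that Busemann convexity may be weakened there to the axiom $(W5)$. We determine, up to constants, the optimal modulus in this generality, for every radius-independent modulus of convexity $\eta$ such that $\eta(t)/t^2$ is nondecreasing on $(0,2]$ and less than $1/8$. It has order $\eta^2$, whereas in normed spaces it has order $\eta$, and an arbitrarily small relaxation of Busemann convexity already causes the loss. In particular, for each $c<1/8$ there is a compact geodesic space with convex distance functions and modulus $ct^2$ which is $q$-uniformly convex only for $q\geq4$.
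\end{abstract}

\section{Introduction}

Uniform convexity, as defined by Clarkson \cite{Cla36} in 1936, is a property of balls: the midpoint of a long chord lies well inside. What one uses in optimization is often a property of a function, the uniform convexity of the squared norm on bounded sets. Z\u alinescu \cite{Zal83} derived the second property from the first in 1983. In normed spaces this passage is also efficient. For example, a modulus of convexity of power type $p\geq2$ is equivalent to a midpoint inequality for the $p$th power of the norm with the same $p$; see Figiel \cite{Fig76} and Ball, Carlen and Lieb \cite{BCL94}.

Both properties have since been carried over to geodesic spaces. The first one underlies the $UCW$-hyperbolic spaces of Leu\c stean \cite{Leu07}, and the second one the $p$-uniformly convex spaces of Ohta \cite{Oht07}, Naor and Silberman \cite{NS11} and Kuwae \cite{Kuw14}. Foertsch \cite{Foe04} and Kell \cite{Kel14} showed that scale-invariant forms of the two are qualitatively equivalent in Busemann convex spaces. In 2025, answering a question from \cite{PinSip}, Sipo\c s \cite[Theorem 3.1]{Sip25} converted any monotone modulus of convexity $\eta$ of a $W$-hyperbolic space into an explicit modulus for the squared distance. For a chord of length $2t$ in a unit ball, the latter has order $t^4\eta^4(t)$. He also observed \cite[Remark 3.2]{Sip25} that the Busemann axiom $(W4)$ may be replaced by the weaker axiom $(W5)$, which comes from the work of Kohlenbach and Nicolae \cite{KohNic} on CAT($\kappa$) spaces. Squares of $\eta$ occur in related moduli as well \cite{PinSip,Sip26}. We know of no earlier example showing that any such loss is necessary.

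We show that, under $(W5)$, exactly one squaring is necessary. To locate the source of the loss, we join $(W4)$ to $(W5)$ by a scale of conditions $(B_\theta)$, $\theta\in[0,1]$, which say that contraction towards a point with ratio $\lambda$ is $\lambda^{1-\theta}$-Lipschitz. For moduli $\eta$ which do not depend on the radius, and for which $\eta(t)/t^2$ is nondecreasing and less than $1/8$, the optimal modulus for the squared distance is
$$\frac{\eta^2}{\eta+\theta^2},$$
up to constant factors in its value and in the argument of $\eta$. Thus the order $\eta$ familiar from normed spaces survives for $\theta=0$, that is, in $UCW$-hyperbolic spaces, and for no other $\theta$. Section~\ref{sec:prelim} contains the definitions and the easy half of this statement, which refines the argument of \cite{Sip25}.

Our main result, proved in Section~\ref{sec:main}, is the matching example. It is assembled from thin Finsler triangles in which the geodesics belonging to a narrow range of directions are slightly bent. It follows that, in spaces with convex distance functions, power type $p$ yields $2p$-uniform convexity and nothing better. For $p=2$ this happens in spaces which are as close as we wish to CAT(0) spaces in three respects at once: bi-Lipschitz distortion, the parameter $\theta$, and the constant in the modulus $t^2/8$.

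We end by revisiting the two applications given in \cite{Sip25}, for the same class of moduli. In Section~\ref{sec:shadow} we find the optimal rate of metastability for shadows of Fej\'er monotone sequences, which escapes the loss. In Section~\ref{sec:proximal} we show that proximal minimization does not escape it.

\section{Preliminaries}\label{sec:prelim}

\subsection{Nonlinear spaces}

Let $(X,d)$ be a metric space and $W:X^2\times[0,1]\to X$. We consider the following axioms, in which all variables are universally quantified:
\begin{enumerate}[(W1)]
\item $d(z,W(x,y,\lambda)) \leq (1-\lambda)d(z,x) + \lambda d(z,y)$;
\item $d(W(x,y,\lambda),W(x,y,\mu)) = |\lambda-\mu|d(x,y)$;
\item $W(x,y,\lambda)=W(y,x,1-\lambda)$;
\item $d(W(x,z,\lambda),W(y,w,\lambda))\leq(1-\lambda) d(x,y) + \lambda d(z,w)$;
\item $d(W(x,z,\lambda),W(y,z,\lambda))\leq d(x,y)$.
\end{enumerate}
The first is due to Takahashi \cite{Tak70}, and the first four define Kohlenbach's $W$-hyperbolic spaces \cite{Koh05}. We abbreviate $W(x,y,1/2)$ to $\frac{x+y}2$.

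\begin{definition}
A {\bf convex space} is a triple $(X,d,W)$ satisfying $(W1)$--$(W3)$. For $\theta\in[0,1]$, it {\bf satisfies $(B_\theta)$} if, for all $x$, $y$, $z\in X$ and $\lambda\in(0,1]$,
$$d(W(z,x,\lambda),W(z,y,\lambda))\leq\lambda^{1-\theta}d(x,y).$$
\end{definition}

By $(W3)$ and the triangle inequality, $(B_0)$ is equivalent to $(W4)$ and $(B_1)$ to $(W5)$. Each $(B_\theta)$ implies $(W5)$.

\begin{definition}
A convex space {\bf admits the modulus} $\eta:(0,2]\to(0,1]$ if, for all $r>0$, $t\in(0,2]$ and all points $a$, $x$, $y$ with $d(x,a)\leq r$, $d(y,a)\leq r$ and $d(x,y)\geq tr$,
$$d\left(\frac{x+y}2,a\right)\leq(1-\eta(t))r.$$
For $\gamma\in(0,1/8)$, we call $\eta$ {\bf $\gamma$-regular} if $\eta(t)/t^2$ is nondecreasing and at most $\gamma$. We call it {\bf regular} if it is $\gamma$-regular for some such $\gamma$.
\end{definition}

In \cite{Leu07,Sip25} the modulus may depend on $r$, provided that it is {\it monotone}, i.e.\ nonincreasing in $r$. Our moduli are a special case. The constant $1/8$ is that of the usual modulus $t^2/8$ of CAT(0) spaces \cite{Leu07}. By \cite{Fig76}, the modulus of convexity of any uniformly convex normed space of dimension at least two is equivalent to a regular one. Note that, if $\eta$ is regular, then $\eta$ is nondecreasing and $r\mapsto r\eta(\eps/r)$ is nonincreasing.

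\subsection{A modulus for the squared distance}

For points $a$, $x$, $y$ of a convex space, put
$$G(a,x,y):=\frac12d^2(x,a)+\frac12d^2(y,a)-d^2\left(\frac{x+y}2,a\right).$$
As in \cite[Definition 2.6]{PinSip}, the space has {\it property $(G)$ with modulus $\psi$} if $G(a,x,y)\geq\psi(r,\eps)>0$ whenever $d(x,a)\leq r$, $d(y,a)\leq r$ and $d(x,y)\geq\eps>0$. Only the values $\eps\leq2r$ matter. For $q\geq2$, the space is {\it $q$-uniformly convex} if there is a $c'>0$ such that, for all $a$, $x$, $y$,
\begin{equation}\label{quc}
\frac12d^q(x,a)+\frac12d^q(y,a)-d^q\left(\frac{x+y}2,a\right)\geq c'd^q(x,y).
\end{equation}
Given $a$, $x$, $y$, we shall write $r_1:=d(x,a)$, $r_2:=d(y,a)$, $\bar r:=(r_1+r_2)/2$, $\Delta:=|r_2-r_1|$ and $\mu:=d\left(\frac{x+y}2,a\right)$. Then
\begin{equation}\label{split}
G(a,x,y)=\frac{\Delta^2}4+(\bar r+\mu)(\bar r-\mu),
\end{equation}
and $\mu\leq\bar r$ by $(W1)$. Finally, for $H>0$ and $\theta\geq0$, put
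$$\Psi_\theta(H):=\frac{H^2}{H+\theta^2}.$$
This is increasing in $H$ and lies between $\frac12\min(H,H^2/\theta^2)$ and $\min(H,H^2/\theta^2)$.

The auxiliary point $z$ in the next proof is the one used in \cite[Theorem 3.1]{Sip25}.

\begin{proposition}\label{positive}
Let $\eta$ be regular, $\theta\in[0,1]$ and $X$ be a convex space which satisfies $(B_\theta)$ and admits $\eta$. Then $X$ has property $(G)$ with modulus
$$\psi(r,\eps):=\frac{r^2}4\Psi_\theta\left(\eta\left(\frac\eps{2r}\right)\right)\qquad(\eps\leq2r).$$
For $\theta=1$, the assumption $(B_1)$ is not needed.
\end{proposition}

\begin{proof}
Assume that $r_1\leq r_2\leq r$ and $d(x,y)\geq\eps$. Put $H:=\eta(\eps/2r)$ and $G:=G(a,x,y)$. If $\Delta\geq\eps/2$, then $G\geq\eps^2/16\geq r^2H$ by \eqref{split}. Otherwise, let $z:=W(a,y,r_1/r_2)$. Then $d(z,a)=r_1$, $d(z,y)=\Delta$ and $2r_1\geq d(x,z)\geq\eps/2$. By regularity, $D:=r_1\eta(\eps/2r_1)\geq r^2H/r_1\geq rH$. Using $(B_\theta)$ and $2^\theta\leq1+\theta$, we get that
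$$\mu\leq d\left(\frac{x+z}2,a\right)+2^{\theta-1}\Delta\leq r_1-D+\frac{1+\theta}2\Delta=\bar r-D+\frac{\theta\Delta}2.$$
If $\theta\Delta\leq D$, then \eqref{split} gives $G\geq r_1D/2\geq r^2H/2$. If $\theta\Delta>D$, it gives $G\geq\Delta^2/4\geq r^2H^2/(4\theta^2)$.

For the last statement, put $D:=r_2\eta(\eps/r_2)\in[rH,r_2]$, so that $\mu\leq r_2-D=\bar r-D+\Delta/2$. Whether $\Delta\geq D$ or $\Delta<D$, \eqref{split} gives $G\geq D^2/4\geq r^2H^2/4$.
\end{proof}

\section{Main result}\label{sec:main}

The following shows that Proposition~\ref{positive} is optimal for each regular $\eta$ and each $\theta$, with constants which are uniform in $\theta$.

\begin{theorem}\label{mainthm}
For each $\gamma\in(0,1/8)$ there is a $C\geq1$ with the following property. Let $\eta$ be $\gamma$-regular and $\theta\in[0,1]$. Then there is a complete convex space $X_{\eta,\theta}$ which satisfies $(B_\theta)$, admits $\eta$ and contains, for all $r>0$ and $\eps\in(0,r/C]$, points $a$, $x$, $y$ with $d(x,a)$, $d(y,a)\in[r/4,r]$, $d(x,y)\geq\eps$ and
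$$G(a,x,y)\leq Cr^2\,\Psi_\theta\left(\eta\left(\frac{C\eps}r\right)\right).$$
\end{theorem}

We first describe the idea. Take a triangle of height $1$ and width about $w$ in a normed plane whose unit circle has curvature about $\kappa$ near the vertical direction. Along a horizontal chord at height about $1$, the distance to the apex dips by about $\kappa w^2$. We bend the geodesics of slope close to a small number $\sigma$ so that this distance becomes almost affine along one of them. Balls remain uniformly convex, because along that geodesic the distance changes at a rate of about $\sigma$. On the other hand, by \eqref{split}, $G$ is now only of order $(\sigma w)^2$. The bending violates Busemann convexity by about $\kappa w/\sigma$, so we can afford to take $\sigma$ of order $\kappa w/\theta$. Most of the work goes into checking that all distance functions remain convex.

\subsection{A Finsler triangle}

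Fix parameters
$$0<w\leq\delta,\qquad0<\kappa\leq1,\qquad0\leq\tau\leq\delta^2,$$
where $\delta$ is always assumed to be smaller than a suitable absolute constant. {\it All the constants implied by $O(\cdot)$ are absolute.} We write $\ip\cdot\cdot$ and $|\cdot|$ for the Euclidean inner product and norm, $u_1$, $u_2$ for the coordinates of $u\in\R^2$, and $e(\omega):=(\cos\omega,\sin\omega)$.

Fix a smooth nonincreasing $\chi:[0,\infty)\to[0,1]$ which is $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Put
$$\rho_\kappa(\omega):=\frac\kappa{(\kappa\cos^2\omega+\sin^2\omega)^{3/2}},\qquad\rho(\omega):=1-\chi\left(\frac{|\cos\omega|}w\right)(1-\rho_\kappa(\omega)).$$
Since $\kappa^{2/3}\leq1-\frac23(1-\kappa)$, we have $\rho_\kappa\leq\rho\leq1$ wherever $\cos^2\omega\leq2/3$. Thus $\rho$ is smooth, takes values in $[\kappa,1]$ and is a nondecreasing function of $|\cos\omega|$. It equals $\rho_\kappa$ if $|\cos\omega|\leq w$ and $1$ if $|\cos\omega|\geq2w$. Put
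$$j(\omega):=\left(\int_\omega^{\pi/2}\rho(t)\sin t\,dt,\ \int_0^\omega\rho(t)\cos t\,dt\right),\qquad h:=j_2(\pi/2).$$
Then $j'=\rho e'$, $j(\omega+\pi)=-j(\omega)$, $j=e+O(\delta)$ and $h=1+O(\delta)$. The monotonicity of $\rho$ gives
\begin{equation}\label{jbounds}
|j_1(\omega)|\leq\rho(\omega)|\cos\omega|,\qquad0\leq h-|j_2(\omega)|\leq\rho(\omega)\cos^2\omega.
\end{equation}

Next we define the bending. Fix a smooth $F:\R\to\R$, supported in $[-1/2,1/2]$, with $F'(0)=1=\max|F'|$. If $\kappa w^2<\delta^2\tau^2$, which we call the {\it bent case}, put
$$\sigma:=\frac{\kappa w}\tau,\qquad\nu:=\frac1h\left(\kappa-\frac{\sigma^2}{\delta^2}\right),\qquad I:=\left[\frac\sigma2,\frac{3\sigma}2\right]+\pi\Z.$$
Then $\sigma^2<\delta^2\kappa$, so $\sigma<\delta$ and $0<\nu\leq2\kappa$. Define $Q(\omega):=\nu\sigma F(\omega/\sigma-1)$ on $[0,\pi]$ and extend it by $Q(\omega+\pi)=-Q(\omega)$. It is smooth and supported in $I$, and
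\begin{equation}\label{Qbounds}
Q=O(\kappa\sigma),\qquad|Q'|\leq\nu=Q'(\sigma),\qquad Q''=O(\tau/w),\qquad\kappa=\sigma\tau/w\leq\tau/w.
\end{equation}
If $\kappa w^2\geq\delta^2\tau^2$, we put $Q:=0$ and $I:=\emptyset$.

For $|\xi|<2w$, put
$$j_\xi(\omega):=j(\omega)+(\xi Q(\omega),0),\qquad n_\xi(\omega):=e'(\omega)+(\xi Q'(\omega),0).$$
(The subscripts $1$ and $2$ will always denote coordinates.) As $\rho=1$ on $I$, we have $j_\xi'=\rho n_\xi$. Moreover,
\begin{equation}\label{close}
j_\xi=e+O(\delta),\qquad n_\xi=e'+O(\delta),\qquad n_\xi'=-e+O(\delta).
\end{equation}
Hence
$$N_\xi(u):=\max_\omega\ip{j_\xi(\omega)}u=(1+O(\delta))|u|$$
is a norm. For $u=e(\omega_0)$, the function $\omega\mapsto\ip{n_\xi(\omega)}u$ is $C^1$-close to $-\sin(\omega-\omega_0)$, so modulo $2\pi$ it has exactly two zeros, which are simple and differ by $\pi$. Therefore, for $u\neq0$, the maximum is attained at a unique $\omega$ modulo $2\pi$. We call it the {\it angle} of $u$ at $\xi$. It is characterized by $\ip{n_\xi(\omega)}u=0<\ip{j_\xi(\omega)}u$ and depends smoothly on $(\xi,u)$.

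Define $v_\xi(\omega)=e(\omega)+O(\delta)$ by the linear system
\begin{equation}\label{vdef}
\ip{j_\xi(\omega)}{v_\xi(\omega)}=1,\qquad\ip{n_\xi(\omega)}{v_\xi(\omega)}=0.
\end{equation}
Then $u$ has angle $\omega$ at $\xi$ iff $u=N_\xi(u)v_\xi(\omega)$. If $\omega\notin I$, then $v_\xi(\omega)$ is a positive multiple of $e(\omega)$ which does not depend on $\xi$. If $\omega\in I$, differentiating \eqref{vdef} and using \eqref{Qbounds} and \eqref{close} gives
\begin{equation}\label{vbounds}
\partial_\xi v_\xi(\omega)=O(\kappa),\qquad\partial_\xi\partial_\omega v_\xi(\omega)=O(\tau/w).
\end{equation}
The derivative of $(\kappa\cos\omega,\sin\omega)/\sqrt{\kappa\cos^2\omega+\sin^2\omega}$ is $\rho_\kappa e'$. This determines $j$ on the set where $|\cos\omega|\leq w$, and yields
\begin{equation}\label{vertical}
N_\xi(u)=\sqrt{\kappa u_1^2+u_2^2}+(h-1)|u_2|\qquad\text{if }|u_1|\leq w|u_2|.
\end{equation}

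On the strip $\Sigma:=(-2w,2w)\times\R$, put $f_\omega(x):=\ip{j(\omega)}x+\frac12Q(\omega)x_1^2$ and
$$d(x,y):=\max_\omega\,(f_\omega(y)-f_\omega(x))=N_{(x_1+y_1)/2}(y-x).$$
The first expression gives the triangle inequality and the second one symmetry and positivity, so $d$ is a metric. Prescribing a Finsler metric through such a family of functions is the method of enveloping functions of Burago and Ivanov \cite{BurIva16}; we prove directly all that we need. Since $\nabla f_\omega(x)=j_{x_1}(\omega)$, the distance between the endpoints of a smooth curve $\zeta$ is at most its {\it length} $\int N_{\zeta_1}(\dot\zeta)$. By the angle of a pair $(x,y)$ of distinct points we mean the maximizing $\omega$ above. Finally, put
$$T:=\{x\in\R^2\mid|x_1|\leq wx_2,\ x_2\leq1\},\qquad o:=(0,0).$$

\begin{proposition}\label{geodesics}
The space $(\Sigma,d)$ is uniquely geodesic. Its unit speed geodesics are the solutions of the equations $\dot\zeta=v_{\zeta_1}(\omega)$, with $\omega$ constant. The set $T$ is compact and geodesically convex.
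\end{proposition}

\begin{proof}
Along a solution, $f_\omega$ grows at unit rate and no $f_\beta$ grows faster, so solutions are unit speed geodesics. Put $g_\omega(x):=\ip{e'(\omega)}x+\frac12Q'(\omega)x_1^2$. Then $\nabla g_\omega(x)=n_{x_1}(\omega)$ and
$$g_\omega(y)-g_\omega(x)=\ip{n_{(x_1+y_1)/2}(\omega)}{y-x}.$$
A level set of $g_\omega$ is either the intersection of $\Sigma$ with a line or a graph over $(-2w,2w)$. It is thus connected, and so is a single trajectory. If $(x,y)$ has angle $\omega$, then $g_\omega(x)=g_\omega(y)$, so a trajectory joins $x$ to $y$. If $d(x,z)+d(z,y)=d(x,y)$, then $f_\omega(z)-f_\omega(x)=d(x,z)$, so $g_\omega(z)=g_\omega(x)$ and $z$ lies on the same trajectory. This proves uniqueness.

The directions of the three sides of $T$ are not in $I$, so the lines carrying them meet $\Sigma$ in geodesics. By uniqueness, a geodesic cannot leave one of these lines and return to it. Hence $T$ is convex.
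\end{proof}

We call $\omega$ the angle of the geodesic, and we let $W$ be given by the unique geodesics, so that $(W2)$ and $(W3)$ hold.

\subsection{Contractions}

The second part of the next statement will be needed when we glue triangles together.

\begin{proposition}\label{contract}
\begin{enumerate}[(i)]
\item For $z\in T$ and $\lambda\in(0,1]$, the self-mapping $W(z,\cdot,\lambda)$ of $T$ is $\lambda^{1-O(\tau)}$-Lipschitz.
\item Let $b\geq0$. For $x\in T$ with $d(o,x)>b$, let $R_bx$ be the point of the segment $[o,x]$ at distance $b$ from $x$. Then $R_b$ is nonexpansive.
\end{enumerate}
\end{proposition}

\begin{proof}
Both mappings come from flows $\dot x=-V(x)$. If $Y\neq0$ is a tangent vector transported by such a flow, and $\beta$ is its angle at $x_1$, then
\begin{equation}\label{flow}
\frac d{dt}N_{x_1}(Y)=-\ip{j_{x_1}(\beta)}{DV(x)Y}-Q(\beta)Y_1V_1(x).
\end{equation}

(i) For $x\neq z$, let $\alpha$ be the angle of $(z,x)$, $u:=x-z$ and $\bar\xi:=(x_1+z_1)/2$. The field which generates $W(z,\cdot,e^{-t})$ is
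$$V(x)=d(z,x)v_{x_1}(\alpha)=u+E(x),\qquad E(x):=d(z,x)\left(v_{x_1}(\alpha)-v_{\bar\xi}(\alpha)\right).$$
If $\alpha\notin I$, then $E$ vanishes near $x$. If $\alpha\in I$, then $|u|=O(w)$, and differentiating $\ip{n_{\bar\xi}(\alpha)}u=0$ gives $\nabla\alpha=O(1/|u|)$. In this case, by \eqref{vbounds} and \eqref{Qbounds},
$$DE=O(\kappa|u|)+O\left(|u|\cdot\frac{\tau|u|}w\cdot\frac1{|u|}\right)=O(\tau).$$
In both cases $V_1=O(w)$, while $Q=O(\tau/w)$. So \eqref{flow} equals $-(1+O(\tau))N_{x_1}(Y)$. Integrating, we see that $W(z,\cdot,\lambda)$ multiplies the length of a geodesic which avoids $z$ by at most $\lambda^{1-O(\tau)}$. The length of a geodesic through $z$ is multiplied by exactly $\lambda$.

(ii) The angle $\alpha$ of $(o,x)$ is not in $I$. Thus $V(x)=x/d(o,x)$, the gradient of $d(o,\cdot)$ is $j(\alpha)=j_{x_1}(\alpha)$, and \eqref{flow} equals
$$-\frac{N_{x_1}(Y)-\ip{j(\alpha)}Y\ip{j_{x_1}(\beta)}V}{d(o,x)}-Q(\beta)Y_1V_1.$$
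We have $|\ip{j(\alpha)}Y|\leq N_{x_1}(Y)$ and $|\ip{j_{x_1}(\beta)}V|\leq1$, so this is nonpositive if $\beta\notin I$. If $\beta\in I$, it is negative, since then $\ip{j_{x_1}(\beta)}V$ and $Q(\beta)$ are $O(\delta)$, while $d(o,x)\leq2$. So $R_b$ does not increase the lengths of curves in its domain. This suffices if $[x,y]$ lies in the domain. Otherwise, the maximal initial and final parts of $[x,y]$ which lie in the domain are mapped to curves joining $R_bx$ to $o$ and $o$ to $R_by$, and the conclusion follows again.
\end{proof}

\subsection{The distance along a geodesic}

Let $a\in T$ and let $\zeta$ be a unit speed geodesic in $T$ which has angle $\omega$ and does not pass through $a$. Put $\vp(s):=d(a,\zeta(s))$ and $u:=\zeta(s)-a$, and let $\alpha=\alpha(s)$ be the angle of $(a,\zeta(s))$. We call $s$ {\it exceptional} if
$$\omega\in I,\qquad|\sin\alpha|>\frac12\qquad\text{and}\qquad\rho(\alpha)<\frac{\kappa|u|}\delta.$$

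\begin{proposition}\label{second}
We have $\vp'=\cos(\alpha-\omega)+O(\delta)$ and $\vp''\geq0$. In addition:
\begin{enumerate}[(i)]
\item if $s$ is not exceptional, then $(\vp^2/2)''\geq(1-O(\delta))\rho(\alpha)$;
\item if $s$ is exceptional, then $\vp\geq\delta/2$ and $\sigma/4\leq|\vp'|\leq3\sigma$.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $\xi:=\zeta_1(s)$, $\bar\xi:=(a_1+\xi)/2$ and $v:=\dot\zeta(s)=v_\xi(\omega)$. As $\alpha$ is a maximizer,
$$\vp'=\ip{j_\xi(\alpha)}v=\cos(\alpha-\omega)+O(\delta).$$
Differentiating $g_\alpha(\zeta(s))=g_\alpha(a)$, we get that $\alpha'=\ip{n_\xi(\alpha)}v/M$, where
$$M:=-\ip{n_{\bar\xi}'(\alpha)}u=(1+O(\delta))\vp.$$
If $\alpha\notin I$, then $u=|u|e(\alpha)$ and $M=|u|$. It follows that $\vp''=A+Z(\alpha)$, where
$$A:=\frac{\rho(\alpha)\ip{n_\xi(\alpha)}v^2}M,\qquad Z(\beta):=Q(\beta)v_1^2+\ip{j_\xi(\beta)}{\dot v}.$$
(The term $Z$ plays the role of the tangent curvature of Finsler geometry; cf.\ \cite{Oht09}.) The function $\beta\mapsto\ip{n_\xi(\beta)}v$ vanishes on $\omega+\pi\Z$ and has derivative $-\cos(\beta-\omega)+O(\delta)$, so
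\begin{equation}\label{Aest}
A=(1+O(\delta))\frac{\rho(\alpha)\sin^2(\alpha-\omega)}\vp.
\end{equation}
Differentiating \eqref{vdef} along $\zeta$ shows that $Z$ and $Z'$ vanish on $\omega+\pi\Z$. By \eqref{Qbounds} and \eqref{vbounds}, $Z=O(\kappa)$ everywhere, and $Z''(\beta)=O(\tau/w)$ if $|\sin\beta|\leq1/2$.

{\bf Case I.} Neither $\alpha$ nor $\omega$ is in $I$.

Then $\dot v=0$ and $Q(\alpha)=0$, so $Z(\alpha)=0$.

{\bf Case II.} At least one of $\alpha$, $\omega$ is in $I$, and $|\sin\alpha|\leq1/2$.

We claim that $Z(\alpha)=O(\tau/w)\sin^2(\alpha-\omega)$. If $|\sin\omega|\leq1/2$, this is Taylor's formula at the point of $\omega+\pi\Z$ nearest to $\alpha$. Otherwise $\alpha\in I$ and $|\sin(\alpha-\omega)|\geq1/3$, and we use $\kappa\leq\tau/w$. Since here $\vp=O(w)$ and $\rho(\alpha)=1$, we get that $Z(\alpha)=O(\tau)A$.

{\bf Case III.} $\omega\in I$, $|\sin\alpha|>1/2$ and $\rho(\alpha)\geq\kappa|u|/\delta$.

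Then $|\sin(\alpha-\omega)|\geq1/3$, so $Z(\alpha)=O(\kappa)=O(\delta)A$.

In these three cases $\vp''=(1+O(\delta))A\geq0$. Using \eqref{Aest} and $\rho\leq1$,
$$(\vp^2/2)''=\vp'^2+\vp\vp''\geq\rho(\alpha)\left(\vp'^2+(1-O(\delta))\sin^2(\alpha-\omega)\right)\geq(1-O(\delta))\rho(\alpha).$$

{\bf Case IV.} $s$ is exceptional.

Since $\rho\geq\kappa$, we have $|u|>\delta$, so $\vp\geq\delta/2$. Also $\alpha\notin I$, so
\begin{equation}\label{key}
\kappa|\cos\alpha|\leq\rho(\alpha)|\cos\alpha|\leq\frac{\kappa|u_1|}\delta\leq\frac{2\kappa w}\delta=\frac{2\tau\sigma}\delta\leq2\delta\sigma.
\end{equation}
As $\rho(\alpha)=1$ unless $|\cos\alpha|<2w$, this gives $\cos\alpha=O(\delta)$. By \eqref{jbounds}, it also gives
\begin{equation}\label{key2}
|j_1(\alpha)|\leq2\delta\sigma,\qquad\kappa\,(h-|j_2(\alpha)|)=O(\sigma^2).
\end{equation}
Reversing $\zeta$ if necessary, assume that $\omega\in[\sigma/2,3\sigma/2]$, and write $v=v_1(1,m)$, where $v_1=1+O(\delta)$. The equations \eqref{vdef} read
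$$m=\frac{\sin\omega-\xi Q'(\omega)}{\cos\omega},\qquad\frac1{v_1}=j_1(\omega)+\xi Q(\omega)+m\sin\omega.$$
Since $\xi Q'(\omega)=O(\kappa w)=O(\tau\sigma)$, we get that
\begin{equation}\label{slope}
\frac\sigma3\leq m\leq2\sigma,\qquad\dot m=-Q'(\omega)v_1+O(\sigma^2),\qquad\dot v_1=O(\kappa\sigma).
\end{equation}
These three estimates use only that $\omega\in[\sigma/2,3\sigma/2]$. Now $\vp'=v_1(j_1(\alpha)+mj_2(\alpha))$ and $|j_2(\alpha)|=1+O(\delta)$, so $\sigma/4\leq|\vp'|\leq3\sigma$, which proves (ii).

It remains to show that $\vp''\geq0$. By \eqref{key2} and \eqref{slope},
\begin{equation}\label{Zexact}
Z(\alpha)=\frac{\dot v_1}{v_1}\vp'+v_1\dot mj_2(\alpha)=-v_1^2hQ'(\omega)\sgn(\sin\alpha)+O(\sigma^2).
\end{equation}
Using $M=|u|=|u_2|/|\sin\alpha|$ and $\rho(\alpha)\geq\rho_\kappa(\alpha)$, and then $\kappa\cot\alpha=O(\sigma)$, which follows from \eqref{key}, we get that
\begin{equation}\label{Aexact}
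A=\frac{v_1^2\rho(\alpha)|\sin\alpha|^3(1-m\cot\alpha)^2}{|u_2|}\geq\frac{v_1^2}{|u_2|}\cdot\frac{\kappa(1-m\cot\alpha)^2}{(1+\kappa\cot^2\alpha)^{3/2}}=\frac{v_1^2}{|u_2|}\left(\kappa+O(\sigma^2)\right),
\end{equation}
with equality if $|\cos\alpha|\leq w$. The last expression is nonnegative and $|u_2|\leq1$, so
$$\vp''\geq v_1^2(\kappa-h\nu)-O(\sigma^2)=\frac{v_1^2\sigma^2}{\delta^2}-O(\sigma^2)>0.\qedhere$$
\end{proof}

If $\zeta$ is parametrized by $[-\ell/2,\ell/2]$ and has endpoints $x$ and $y$, integration by parts gives
\begin{equation}\label{green}
G(a,x,y)=\int_{-\ell/2}^{\ell/2}\left(\frac\ell2-|s|\right)(\vp^2/2)''(s)\,ds.
\end{equation}
We can now exhibit a chord along which the two terms of $\vp''$ almost cancel.

\begin{proposition}\label{chord}
There are $x$, $y\in T$ with $d(x,o)$, $d(y,o)\in[1/2,2]$, $d(x,y)\geq w/2$ and
$$G(o,x,y)=O\left(\Psi_{\delta\tau}(\kappa w^2)\right).$$
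\end{proposition}

\begin{proof}
If $\kappa w^2\geq\delta^2\tau^2$, take the points $(\pm w/2,1)$. Their midpoint is $(0,1)$, so \eqref{vertical} gives $G(o,x,y)=O(\kappa w^2)$, as required.

In the bent case, let $\zeta$ be the part with $|\zeta_1|\leq w/2$ of the geodesic of angle $\sigma$ through $(0,1-2\sigma w)$, and let $x$, $y$ be its endpoints. By \eqref{slope}, $1-3\sigma w\leq\zeta_2\leq1$. So $\zeta$ lies in $T$, its length is $(1+O(\delta))w$, and its points are at distance $1+O(\delta)$ from $a:=o$. Along $\zeta$ we have $|\cos\alpha|\leq w$, $\sin\alpha>0$ and $\rho(\alpha)\leq2\kappa$. Thus every $s$ is exceptional and \eqref{Aexact} is an equality. Adding \eqref{Zexact}, and using $Q'(\sigma)=\nu$ and $\kappa\sigma w=\tau\sigma^2$, we get that
$$\vp''=v_1^2\left(\frac\kappa{\zeta_2}-h\nu\right)+O(\sigma^2)=v_1^2(\kappa-h\nu)+O(\sigma^2)=O\left(\frac{\sigma^2}{\delta^2}\right).$$
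Since also $|\vp'|\leq3\sigma$, \eqref{green} gives
$$G(o,x,y)=O\left(\frac{\sigma^2w^2}{\delta^2}\right)=O\left(\frac{(\kappa w^2)^2}{\delta^2\tau^2}\right),$$
which is the required bound, as $\kappa w^2<\delta^2\tau^2$.
\end{proof}

\subsection{Gluing}

Let $\eta$ be $\gamma$-regular and $\theta\in[0,1]$. From now on, $\delta$ is also assumed to be small in terms of $\gamma$, and in particular $\delta^4\leq\gamma/4$. For $w\in(0,\delta^2]$, let $T_w$ be the triangle with the parameters $\delta$, $w$ and
$$\tau:=\delta^2\theta,\qquad\kappa:=\frac{\eta(w/\delta^2)}{\gamma\,(w/\delta^2)^2}\in(0,1].$$
Then
\begin{equation}\label{kappa}
\eta(t)\leq\gamma\kappa t^2\quad\text{for }t\leq w/\delta^2,\qquad\text{and}\qquad\kappa w^2\leq\frac14\eta(w/\delta^2).
\end{equation}
By a {\it wedge} we mean a space obtained from a nonempty family of rescaled copies of triangles $T_w$, its {\it pieces}, by identifying their points $o$. For $x$, $y$ in different pieces, $d(x,y):=d(x,o)+d(o,y)$. A wedge is complete and uniquely geodesic, and we equip it with the resulting $W$.

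\begin{proposition}\label{wedge}
Every wedge is a convex space which satisfies $(B_\theta)$ and admits $\eta$.
\end{proposition}

\begin{proof}
{\it The axiom $(W1)$.} Let $\vp$ be the distance from a point $a$ along a unit speed geodesic. If the geodesic stays in one piece, we may assume that $a$ lies in that piece, since otherwise replacing $a$ by $o$ changes $\vp$ by a constant. Then $\vp$ is convex, either by Proposition~\ref{second} or because it has the form $|s-s_0|$. If the geodesic changes pieces at $o$, then on at least one side $\vp$ grows at unit rate away from $o$. As $\vp$ is $1$-Lipschitz and convex on both sides, it is convex.

{\it The condition $(B_\theta)$.} Splitting $[x,y]$ at $o$, we may assume that $x$ and $y$ are in the same piece. If $z$ is in that piece too, we use Proposition~\ref{contract}(i), where $O(\tau)=O(\delta^2)\theta\leq\theta$. Otherwise, put $b:=(1-\lambda)d(z,o)$. If both $\lambda d(o,x)$ and $\lambda d(o,y)$ exceed $b$, then $W(z,x,\lambda)=R_bW(o,x,\lambda)$ and likewise for $y$, so we use both parts of Proposition~\ref{contract}. In the remaining case,
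$$d(W(z,x,\lambda),W(z,y,\lambda))=\lambda|d(o,x)-d(o,y)|\leq\lambda d(x,y).$$

{\it The modulus.} Let $x\neq y$ and $a$ be given. Put $\ell:=d(x,y)$ and $r:=\max(d(x,a),d(y,a))$. Let $\vp:[-\ell/2,\ell/2]\to[0,r]$ be the distance from $a$ along $[x,y]$, and put $D:=r-\vp(0)$. By the two monotonicity properties of regular moduli, it is enough to show that
$$D\geq r\eta(\ell/r).$$
If $a\in[x,y]$, this is clear, since $D=\ell/2$. If the piece of $a\neq o$ contains no point of $[x,y]$ other than possibly $o$, we may replace $a$ by $o$, as this preserves $D$ and decreases $r$. So, after rescaling, we may assume that $a\in T_w\setminus[x,y]$ and that $[x,y]$ consists of a geodesic $\zeta$ of $T_w$, of angle $\omega$, possibly continued through $o$ into another piece. If there is such a continuation, then $\omega\notin I$, we have $(\vp^2/2)''=1$ on the continuation, and $(\vp^2/2)'$ can only jump upwards at $o$. In any case, \eqref{green} holds with `$\geq$' in place of `$=$', and its integrand is nonnegative.

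Put $k:=\kappa$ if $\ell/r\leq w/\delta^2$, and $k:=1$ otherwise. By \eqref{kappa}, it is enough to show that $D\geq\gamma k\ell^2/r$, so we may assume that $D<k\ell^2/(8r)$. We claim that
\begin{equation}\label{claim}
(\vp^2/2)''\geq(1-O(\delta))k\quad\text{outside a set of measure }O(\delta\ell).
\end{equation}

Suppose that $s$ is exceptional. Then $\omega\in I$, so $\ell\leq3w$, while $r\geq\delta/2$. Hence $\ell/r\leq6w/\delta$, so $k=\kappa$ and
$$|\vp'(s)|\geq\frac\sigma4\geq\frac{\kappa w}{4\delta^2}\geq\frac{\kappa\ell}{24\delta r}.$$
By convexity, $|\vp-\vp(0)|\leq D$ everywhere, and so $|\vp'(s)|(\ell/2-|s|)\leq2D$. Thus $\ell/2-|s|\leq6\delta\ell$, and the exceptional points form a set of measure $O(\delta\ell)$.

At the other points of $\zeta$, Proposition~\ref{second}(i) gives the inequality in \eqref{claim}, unless $k=1$ and $|\cos\alpha|<2w$. Consider the points of this last kind. If $|\cos\omega|\leq\sqrt\delta$, they satisfy $(\vp^2/2)''\geq\vp'^2=1-O(\delta)$. If $|\cos\omega|>\sqrt\delta$, then $|\dot\zeta_1|\geq\sqrt\delta/2$ all along $\zeta$. The points in question satisfy $|\zeta_1-a_1|=O(wr)$, and $wr<\delta^2\ell$ since $k=1$, so they form a set of measure $O(\delta\ell)$. This proves \eqref{claim}.

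It follows that
$$2rD\geq r^2-\vp^2(0)\geq G(a,x,y)\geq(1-O(\delta))\frac{k\ell^2}4.$$
As $\gamma<1/8$, this gives $D\geq\gamma k\ell^2/r$ when $\delta$ is small in terms of $\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{mainthm}]
Fix $\delta$ in terms of $\gamma$ only. Let $X_{\eta,\theta}$ be the wedge which has one piece for each $w\in(0,\delta^2]$ and each positive scaling factor. By Proposition~\ref{wedge}, it only remains to find the points. Let $C\geq8/\delta^2$ and $\eps\leq r/C$, and put $w:=4\eps/r$. In the copy of $T_w$ scaled by $r/2$, take $a:=o$ and the points $x$, $y$ of Proposition~\ref{chord}. Their distances are as required. Using $\Psi_{\delta^3\theta}\leq\delta^{-6}\Psi_\theta$ and \eqref{kappa}, we get that
$$G(a,x,y)=O\left(\delta^{-6}r^2\,\Psi_\theta\left(\eta\left(\frac{4\eps}{\delta^2r}\right)\right)\right),$$
and the conclusion follows if $C$ is large enough in terms of $\delta$.
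\end{proof}

\subsection{Power type and products}

For moduli of power type, the theorem says that the exponent is doubled.

\begin{corollary}\label{power}
Let $p\geq2$, $0<c<2^{-p-1}$ and $\eta(t):=ct^p$.
\begin{enumerate}[(i)]
\item Every convex space admitting $\eta$ is $2p$-uniformly convex. If it satisfies $(W4)$, it is $p$-uniformly convex.
\item For every $\theta\in(0,1]$, there is a compact convex space which satisfies $(B_\theta)$, admits $\eta$ and is $(1+\theta)$-bi-Lipschitz equivalent to a CAT(0) space, but is not $q$-uniformly convex for any $q\in[2,2p)$.
\end{enumerate}
\end{corollary}

\begin{proof}
The modulus is $\gamma$-regular for $\gamma:=2^{p-2}c$.

(i) Put $q:=2p$ for the first statement and $q:=p$ for the second. Let $x\neq y$, $r:=\max(r_1,r_2)$ and $L:=(r_1^2+r_2^2)/2\geq r^2/2$. By Proposition~\ref{positive}, $G:=G(a,x,y)\geq c''r^{2-q}d^q(x,y)$, where $c''>0$ depends only on $c$ and $p$. So
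$$\mu^q=(L-G)^{q/2}\leq L^{q/2}-L^{q/2-1}G\leq\frac{r_1^q+r_2^q}2-2^{1-q/2}c''d^q(x,y).$$

(ii) Take the wedge of the triangles $T_{\delta^2/n}$ scaled by $1/n$, for $n\geq1$. It is compact. The same triangles with their Euclidean metrics form a CAT(0) space, and the identity has distortion $1+O(\delta)$, which is at most $1+\theta$ if $\delta$ is small. Since \eqref{quc} is invariant under scaling, we may test it on $a:=o$ and the points $x$, $y\in T_w$ of Proposition~\ref{chord}. Its left hand side is
$$\left(\frac{r_1^q+r_2^q}2-\bar r^q\right)+(\bar r^q-\mu^q)\leq C_1\left(\Delta^2+\bar r-\mu\right)\leq C_2G(o,x,y)\leq C_3w^{2p},$$
where the $C_i$ do not depend on $w$. Here we used $r_1$, $r_2\in[1/2,2]$, then \eqref{split}, and finally \eqref{kappa} together with $\theta>0$. The right hand side of \eqref{quc} is at least $c'(w/2)^q$. Letting $w\to0$, we get that $q\geq2p$.
\end{proof}

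The modulus which Pinto and Sipo\c s \cite[Proposition 3.3]{PinSip} obtain for a product of uniformly convex spaces contains the square of the moduli of the factors, and their computation does not use $(W4)$. In that generality, the square cannot be removed.

\begin{corollary}
In the setting of Theorem~\ref{mainthm}, equip $X_{\eta,\theta}\times\R$ with the $\ell^2$ product metric and the coordinatewise $W$. If $\eta^*(r,t)$ is a monotone modulus of this space, then, for all $r>0$ and $t\in(0,1/(2C)]$,
$$\eta^*(r,t)\leq16C\,\Psi_\theta(\eta(2Ct)).$$
\end{corollary}

\begin{proof}
Take $a$, $x$, $y$ from Theorem~\ref{mainthm}, for the radius $r/2$ and $\eps:=tr$. The points $(x,r_2)$ and $(y,r_1)$ are both at distance $R:=\sqrt{r_1^2+r_2^2}$ from $(a,0)$, where $r^2/32\leq R^2\leq r^2$, and they are at least $tR$ apart. The squared distance from their midpoint to $(a,0)$ is $\mu^2+\bar r^2\geq2\mu^2=R^2-2G(a,x,y)$. Hence
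$$\eta^*(r,t)\leq\eta^*(R,t)\leq\frac{2G(a,x,y)}{R^2}\leq16C\,\Psi_\theta(\eta(2Ct)).\qedhere$$
\end{proof}

\section{Shadow sequences}\label{sec:shadow}

Let $S$ be a convex {\it Chebyshev} set, so that each point $x$ has a unique nearest point $P_Sx\in S$. A sequence $(x_n)$ is {\it Fej\'er monotone} with respect to $S$ if $(d(x_n,z))$ is nonincreasing for each $z\in S$. Given $\eps>0$ and $g:\N\to\N$, we call $N\in\N$ {\it stable} if $d(P_Sx_n,P_Sx_m)\leq\eps$ for all $n$, $m\in[N,N+g(N)]$. A rate of metastability for the shadow sequence $(P_Sx_n)$ is a bound on the least stable $N$. We write $\wt g(n):=n+g(n)$, and $\wt g^{(i)}$ for the $i$th iterate of $\wt g$.

If $d(x_0,P_Sx_0)\leq b$, the rate in \cite[Theorem 4.4]{Sip25} iterates $\wt g$ a number of times which is of order $t^{-4}\eta^{-4}(t)$, where $t=\eps/2b$. The optimal number is the reciprocal of the modulus, up to a constant in its argument, whatever the value of $\theta$.

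\begin{theorem}
Let $\eta$ be $\gamma$-regular, $b>0$, $\eps\in(0,2b]$ and $g:\N\to\N$.
\begin{enumerate}[(i)]
\item In a convex space admitting $\eta$, let $(x_n)$ be Fej\'er monotone with respect to a convex Chebyshev set $S$, with $d(x_0,P_Sx_0)\leq b$. Then there is a stable $N\leq\wt g^{(\lfloor1/\eta(\eps/b)\rfloor)}(0)$.
\item Let $\theta\in[0,1]$ and let $C$, $X_{\eta,\theta}$ be as in the proof of Theorem~\ref{mainthm}. Assume that $\eps\leq b/C$ and that $g$ is positive and nondecreasing. Then there are $S$ and $(x_n)$ as in (i) in $X_{\eta,\theta}$ such that no $N<\wt g^{(\lfloor1/\eta(C\eps/b)\rfloor)}(0)$ is stable.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $N_i:=\wt g^{(i)}(0)$.

(i) Put $d_n:=d(x_n,P_Sx_n)$. For $n<m$, we have $d_m\leq d(x_m,P_Sx_n)\leq d_n\leq b$. If also $d(P_Sx_n,P_Sx_m)>\eps$, then
$$d_m\leq d\left(\frac{P_Sx_n+P_Sx_m}2,x_m\right)\leq d_n-d_n\eta(\eps/d_n)\leq d_n-b\eta(\eps/b).$$
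So $d_{N_{i+1}}\leq d_{N_i}-b\eta(\eps/b)$ whenever $N_i$ is not stable, and this can happen for at most $\lfloor1/\eta(\eps/b)\rfloor$ values of $i$.

(ii) Put $w:=8\eps/b\leq\delta^2$. We work in $T_w$ and afterwards scale by $b$. Put $H:=\kappa w^2$ and $K:=\lfloor1/(4H)\rfloor$. By \eqref{kappa}, $K\geq\lfloor1/\eta(C\eps/b)\rfloor$. Let
$$S:=\left[-\frac w8,\frac w8\right]\times\{1\},\qquad y_i:=\left((-1)^i\frac w8,\frac12+iH\right)\quad(0\leq i\leq K).$$
The set $S$ is a compact geodesic segment, hence Chebyshev by uniform convexity. For $z\in S$, the vector $u:=z-y_i$ satisfies $|u_1|\leq w/4$ and $u_2\geq1/4$. So, by \eqref{vertical},
$$0\leq d(y_i,z)-h\left(\frac12-iH\right)\leq\frac{\kappa u_1^2}{2u_2}\leq\frac H8,$$
with equality on the left iff $u_1=0$. It follows that $d(y_{i+1},z)\leq d(y_i,z)$, that $P_Sy_i=((-1)^iw/8,1)$ and that $d(y_0,P_Sy_0)\leq1$. Consecutive projections are more than $w/8=\eps/b$ apart. Put $x_n:=y_i$ if $N_i\leq n<N_{i+1}$ and $i<K$, and $x_n:=y_K$ if $n\geq N_K$. If $N_i\leq N<N_{i+1}$ with $i<K$, then $[N,N+g(N)]$ contains both $N$ and $N_{i+1}$, so $N$ is not stable.
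\end{proof}

Taking $\theta=0$, we see that the lower bound already holds among complete $UCW$-hyperbolic spaces.

\section{Proximal mappings}\label{sec:proximal}

The proximal mapping of a proper, convex, lower semicontinuous function $f$ sends $a$ to the minimizer of
$$\Phi:=f+\frac12d^2(\cdot,a).$$
In \cite[Proposition 5.5]{Sip25}, the uniqueness of this minimizer is deduced from property $(G)$. The quantitative form of uniqueness asks how accurately $\Phi$ has to be minimized in order to locate the minimizer within $\eps$. Here the quadratic loss does occur.

\begin{proposition}
Let $\eta$ be $\gamma$-regular, $\theta\in[0,1]$, $r>0$ and $\eps\in(0,2r]$.
\begin{enumerate}[(i)]
\item In a convex space which satisfies $(B_\theta)$ and admits $\eta$, let $f$ be proper and convex, and let $x$, $y$ be within $r$ of $a$. If $\Phi(x)$ and $\Phi(y)$ are less than $\inf\Phi+\frac{r^2}8\Psi_\theta(\eta(\eps/2r))$, then $d(x,y)<\eps$.
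\item Let $C$, $X_{\eta,\theta}$ be as in Theorem~\ref{mainthm} and $\eps\leq r/C$. Then there are a proper, convex, lower semicontinuous $f$ on $X_{\eta,\theta}$, a point $a$ and points $x$, $y$ within $r$ of $a$ such that $\Phi(x)=\Phi(y)\leq\inf\Phi+Cr^2\Psi_\theta(\eta(C\eps/r))$, but $d(x,y)\geq\eps$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) By the convexity of $f$,
$$\inf\Phi\leq\Phi\left(\frac{x+y}2\right)\leq\frac{\Phi(x)+\Phi(y)}2-\frac12G(a,x,y),$$
and we apply Proposition~\ref{positive}.

(ii) Take $a$, $x$, $y$ from Theorem~\ref{mainthm}. Let $f$ be infinite outside $[x,y]$ and affine on $[x,y]$, with $f(x):=-\frac12d^2(x,a)$ and $f(y):=-\frac12d^2(y,a)$. Then $\Phi$ is convex along $[x,y]$, vanishes at both endpoints and equals $-\frac12G(a,x,y)$ at the midpoint. Hence $\inf\Phi\geq-G(a,x,y)$, which gives the conclusion.
\end{proof}

Our examples approach the modulus $t^2/8$ of CAT(0) spaces, but the proof does not reach it. We do not know whether a convex space which admits exactly this modulus has to be $2$-uniformly convex.

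\begin{thebibliography}{99}

\bibitem{BCL94} K. Ball, E. A. Carlen, E. H. Lieb, Sharp uniform convexity and smoothness inequalities for trace norms. {\it Invent. Math.} 115, 463--482, 1994.

\bibitem{BurIva16} D. Burago, S. Ivanov, Boundary distance, lens maps and entropy of geodesic flows of Finsler metrics. {\it Geom. Topol.} 20, 469--490, 2016.

\bibitem{Cla36} J. A. Clarkson, Uniformly convex spaces. {\it Trans. Amer. Math. Soc.} 40, 396--414, 1936.

\bibitem{Fig76} T. Figiel, On the moduli of convexity and smoothness. {\it Studia Math.} 56, 121--155, 1976.

\bibitem{Foe04} T. Foertsch, Ball versus distance convexity of metric spaces. {\it Beitr\"age Algebra Geom.} 45, 481--500, 2004.

\bibitem{Kel14} M. Kell, Uniformly convex metric spaces. {\it Anal. Geom. Metr. Spaces} 2, 359--380, 2014.

\bibitem{Koh05} U. Kohlenbach, Some logical metatheorems with applications in functional analysis. {\it Trans. Amer. Math. Soc.} 357, 89--128, 2005.

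\bibitem{KohNic} U. Kohlenbach, A. Nicolae, A proof-theoretic bound extraction theorem for CAT($\kappa$)-spaces. {\it Studia Logica} 105, 611--624, 2017.

\bibitem{Kuw14} K. Kuwae, Jensen's inequality on convex spaces. {\it Calc. Var. Partial Differential Equations} 49, 1359--1378, 2014.

\bibitem{Leu07} L. Leu\c stean, A quadratic rate of asymptotic regularity for CAT(0)-spaces. {\it J. Math. Anal. Appl.} 325, 386--399, 2007.

\bibitem{NS11} A. Naor, L. Silberman, Poincar\'e inequalities, embeddings, and wild groups. {\it Compos. Math.} 147, 1546--1572, 2011.

\bibitem{Oht07} S. Ohta, Convexities of metric spaces. {\it Geom. Dedicata} 125, 225--250, 2007.

\bibitem{Oht09} S. Ohta, Uniform convexity and smoothness, and their applications in Finsler geometry. {\it Math. Ann.} 343, 669--699, 2009.

\bibitem{PinSip} P. Pinto, A. Sipo\c s, Products of hyperbolic spaces. arXiv:2408.14093, 2024.

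\bibitem{Sip25} A. Sipo\c s, On the uniform convexity of the squared distance. arXiv:2503.03442, 2025 (revised version). To appear in {\it J. Convex Anal.}

\bibitem{Sip26} A. Sipo\c s, Further quantitative moduli around uniform convexity. arXiv:2607.13969, 2026.

\bibitem{Tak70} W. Takahashi, A convexity in metric space and nonexpansive mappings. I. {\it Kodai Math. Sem. Rep.} 22, 142--149, 1970.

\bibitem{Zal83} C. Z\u alinescu, On uniformly convex functions. {\it J. Math. Anal. Appl.} 95, 344--374, 1983.

\end{thebibliography}

\end{document}
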